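# The cost of estimated scores for the scalar effect in functional semiparametric additive models with Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coefficient of a scalar covariate when the response also depends additively on all functional principal component scores of a curve. The curves are centered, Gaussian and fully observed, with polynomially decaying, separated eigenvalues. The $k$th additive component has Sobolev norm $O(k^{-\beta})$, where $\beta>1$ and the Sobolev order is at least two. The scalar covariate has a nondegenerate sub-Gaussian residual given the curve, and its regression on the curve needs no smoothness or structure. With the true scores, the coefficient is estimable at the root-$n$ rate for every $\beta>1$. With unknown scores, we prove that the minimax rate is $n^{-1/2}+n^{-(2\beta-1)/3}$, up to logarithmic factors in the second term. Uniform root-$n$ estimation is therefore possible for $\beta>5/4$ and impossible for $\beta<5/4$. For $\beta>5/4$ and Gaussian errors, we obtain the semiparametric efficiency bound in closed form and construct an estimator that attains it.

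*Keywords:* Functional additive model; Functional principal component analysis; Minimax rate; Semiparametric efficiency

## 1. Introduction

The functional additive model of Müller and Yao [14] describes a scalar response by a sum of smooth functions of the functional principal component (FPC) scores of a curve. Sang, Lockhart and Cao [18] added scalar covariates that enter linearly, obtaining the functional semiparametric additive model (FSAM). Its purpose is to give an interpretable scalar effect while adjusting flexibly for the curve.

Two observations in [18] motivate this article. In the Tecator data, scores that carry less than 0.01% of the variation of the curves matter for the response, so the tail of the expansion cannot be dismissed. The theory of [18], however, assumes that the true scores are known and that only a fixed number are active. Its authors expected the theory to survive estimation of the scores, and left this open. We ask what it costs to estimate the scores when the target is the scalar effect and the expansion is not truncated.

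Earlier work treats estimated scores as perturbations of the true ones. Zhu et al. [24] and Jeon and Van Bever [12] did so for additive regression. The closest work is by Wong et al. [22], who obtained rates for a partially linear functional additive model with a diverging number of estimated scores. They proved asymptotic normality of the linear coefficients when that number is fixed. Jiao and McKeague [13] allow infinitely many components in a fixed basis. Efficiency with observed covariates is treated in [17, 23]. Gu et al. [8] and Gu [7] give optimal bounds for partially linear models in terms of the approximation and stochastic errors of a given function class. These results do not determine what is lost through an unknown eigenbasis.

We make three contributions, for Gaussian curves and under the assumptions of Section 3. Let the norm of the $k$th component be $O(k^{-\beta})$ with $\beta>1$.

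First, we show that estimating the scores can destroy the root-$n$ rate. For $1<\beta<5/4$, that rate is attainable with the true scores, but no estimator attains it uniformly without them. The proof shows that additive functions of high-order scores can act as an unmeasured confounder, although the curves are observed without error.

Second, we construct an estimator that matches this lower bound up to logarithms and is root-$n$ consistent for $\beta>5/4$. It adjusts for $n^{2/3}$ components. This is far beyond the order $n^{1/2}$ at which individual eigenfunctions cease to be consistently estimable [21].

Third, for $\beta>5/4$ and Gaussian errors, we find and attain the efficiency bound. It gives the exact first-order cost of the unknown scores and shows when that cost is zero.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

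## 2. Model and estimation method

### 2.1. Functional semiparametric additive model

Let $X=\sum_{k\ge1}\sqrt{\lambda_k}\,\eta_k\psi_k$ be a centered Gaussian element of $L^2(\mathcal I)$, with unknown eigenvalues $\lambda_k$ and eigenfunctions $\psi_k$. The standardized scores $\eta_k$ are independent $\mathcal N(0,1)$ variables. As in [18], the scaled scores are $\zeta_k=\Phi(\eta_k)$. We observe $n$ independent copies $(X_i,z_i,y_i)$ from

$$
Y=\alpha z+g(X)+\epsilon,\qquad g(X)=b+\sum_{k=1}^\infty f_k(\zeta_k). \tag{1}
$$

This is model (3) of [18] with one scalar covariate. Each $f_k$ belongs to the space $\bar H$ of functions in the $\ell$th-order Sobolev space on $[0,1]$ that integrate to zero, with

$$
\|f\|^2=\sum_{\nu<\ell}\Big(\int_0^1 f^{(\nu)}\Big)^2+\int_0^1 (f^{(\ell)})^2 .
$$

Write $F_k=f_k\circ\Phi$, $h(X)=\mathrm E(z\mid X)$, $z^\star=z-h(X)$ and $v^\star=\mathrm E (z^{\star})^2$. Bold symbols are vectors over the sample; for example, $\boldsymbol\eta_k=(\eta_{1k},\dots,\eta_{nk})^\top$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

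Let $(\hat\lambda_k,\hat\psi_k)$ be the eigenpairs of $n^{-1}\sum_iX_i\otimes X_i$, and put $\hat\eta_{ik}=\langle X_i,\hat\psi_k\rangle/\hat\lambda_k^{1/2}$. The Gram matrix

$$
G=n^{-1}\big(\langle X_i,X_{i'}\rangle\big)_{i,i'\le n}=n^{-1}\sum_{k\ge1}\lambda_k\boldsymbol\eta_k\boldsymbol\eta_k^\top
$$

is observable and almost surely invertible.

### 2.2. Estimation method

We build sets that contain the true score vectors. We then choose weights that are nearly orthogonal to smooth functions of every vector in these sets. Balancing weights are used in [11], and the use of $z^\star$ to show that they exist appears in [8]. The new ingredient is the choice of sets.

Put

$$
L=\log n,\qquad k_0=\lceil e^{\sqrt L}\rceil,\qquad K=\lceil n^{2/3}\rceil,\qquad t=n^{-1/3}L^2 .
$$

For $k\le k_0$, let

$$
\mathcal B_k=\{\hat{\boldsymbol\eta}_k+n^{1/10}G^{1/2}u:|u|\le1\}.
$$

For integers $r$, let $\theta_r=(1+t)^r$, and let $P_r$ be the spectral projector of $G$ for $[\theta_r,\theta_{r+1})$. Put $Q_r=I-\sum_{|r'-r|\le2/t}P_{r'}$. For $n^{-L}\le\theta_r\le n$, let $\mathcal C_r$ consist of the vectors $v\in\mathbb R^n$ such that

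$$
|P_{r'}v|^2\le\frac{nL}{(1+|r-r'|)^2}\quad\text{for }|r'-r|\le 2/t,\qquad v^\top Q_r(I+\theta_rG^{-1})v\le nt. \tag{2}
$$

For $s\in\{0,1/K,\dots,1\}$, let $H_s(v)$ have coordinates $(\Phi(v_i)-s)_+$. Let $\mathscr T$ be the family of all the sets

$$
\{H_s(v)-H_s(\hat{\boldsymbol\eta}_k):v\in\mathcal B_k\},\qquad \{H_s(v)-H_s(0):v\in\mathcal C_r\}.
$$

Let $\mathcal V$ be the span of $\mathbf 1$ and all $H_s(\hat{\boldsymbol\eta}_k)$ with $k\le k_0$. Write $W(T)=\mathrm E\sup_{u\in T}|\boldsymbol\chi^\top u|$ for the Gaussian width of a set $T$, where $\boldsymbol\chi\sim\mathcal N(0,I_n)$. The balanced weights form the closed convex set

$$
\mathcal W=\Big\{w\perp\mathcal V:\ \sup_{u\in T}|w^\top u|\le L\,W(T)\text{ for all }T\in\mathscr T\Big\}.
$$

With $\tilde w$ the Euclidean projection of $\boldsymbol z$ on $\mathcal W$, our first estimator is

$$
\tilde\alpha=\tilde w^\top\boldsymbol y/\tilde w^\top\boldsymbol z .
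$$

It uses no knowledge of the decay of the eigenvalues or of the components.

### 2.3. An efficient refinement

For $j<k$, define $\gamma_{jk}=(\lambda_j-\lambda_k)/\sqrt{\lambda_j\lambda_k}$ and

$$
D_{jk}=\sqrt{\lambda_j/\lambda_k}\;\eta_j\{F_k'(\eta_k)-\mathrm EF_k'(\eta_k)\}-\sqrt{\lambda_k/\lambda_j}\;\eta_k\{F_j'(\eta_j)-\mathrm EF_j'(\eta_j)\}.
$$

This is the interaction created by a small rotation of $\psi_j$ and $\psi_k$. Let $\mathscr N$ be the space of square integrable functions of $X$ that are orthogonal to every function of a single score. The $D_{jk}$ are mutually orthogonal elements of $\mathscr N$. With $\sigma^2=\mathrm E\epsilon^2$, put

$$
q(\phi)=\mathrm E\phi^2+\sigma^{-2}\sum_{j<k}(\mathrm E\phi D_{jk})^2/\gamma_{jk}^2,\qquad\phi\in\mathscr N .
$$

Let $e_0=1$ and $e_r(x)=\sqrt2\cos\{\pi r\Phi(x)\}$. Let $\mathscr H_m$ be spanned by the orthonormal products $\prod_{k\le m}e_{r_k}(\eta_k)$ with $0\le r_k\le m$, and put $\mathscr N_m=\mathscr H_m\cap\mathscr N$. In a *series estimate*, each coefficient is the sample mean of the response times a basis function evaluated at $\hat\eta_i=(\hat\eta_{i1},\hat\eta_{i2},\dots)$.

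**Algorithm 1** (with integers $m\le m'$).

*Step 1.* Compute the series estimate $\hat g$ from the responses $y_i-\tilde\alpha z_i$, using the basis functions of $\mathscr H_{m'}$ that involve at most one score. Call its components $\hat F_k$ and its mean squared residual $\hat\sigma^2$.

*Step 2.* Compute the series estimate $\hat h\in\mathscr H_m$ from the $z_i$. Let $\hat w$ be the projection of $(z_i-\hat h(\hat\eta_i))_{i\le n}$ on $\mathcal W$.

*Step 3.* Form $\hat q$ by substituting $\hat\lambda_k$, $\hat F_k$ and $\hat\sigma^2$ in $q$, with expectations taken under independent standard normal scores. Let $\hat\phi$ maximize $2n^{-1}\sum_iz_i\phi(\hat\eta_i)-\hat q(\phi)$ over $\mathscr N_m$. Only pairs $j<k\le m$ contribute.

*Step 4.* Return

$$
\hat\alpha=\frac{\hat w^\top\boldsymbol y+\sum_i\hat\phi(\hat\eta_i)\{y_i-\hat g(\hat\eta_i)\}}{\hat w^\top\boldsymbol z+\sum_i\hat\phi(\hat\eta_i)z_i}.
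$$

## 3. Asymptotic properties

Fix $a>1$, $\beta>1$, an integer $\ell\ge2$, and $M\ge\max(20,2^{a+1})$. Let $\mathcal P$ be the class of laws that satisfy (1) and the following assumptions.

(A.1) $X$ is centered and Gaussian, with $\lambda_k\le Mk^{-a}$ and $\lambda_k-\lambda_{k+1}\ge k^{-a-1}/M$.

(A.2) $f_k\in\bar H$, $\|f_k\|\le Mk^{-\beta}$, and $|\alpha|,|b|\le M$.

(A.3) $\mathrm Ez^4\le M$, $v^\star\ge1/M$, and $\mathrm E(e^{sz^\star}\mid X)\le e^{Ms^2/2}$ for all $s\in\mathbb R$.

(A.4) $\epsilon$ is independent of $(X,z)$, with $\mathrm E\epsilon=0$, $\sigma^2\ge1/M$ and $\mathrm E\epsilon^4\le M$.

The spacing condition in (A.1) is the usual one [9], and (A.1) implies $\lambda_k\asymp k^{-a}$. The restriction $\beta>1$ is what keeps the penalty $\sum_k\|f_k\|$ of [18] bounded over the class. No smoothness or additivity of $h$ is assumed.

**Theorem 1.** *Assume (A.1)–(A.4).*

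(i) *Uniformly over $\mathcal P$,*
$$\tilde\alpha-\alpha=O_P\{n^{-1/2}+n^{-(2\beta-1)/3}(\log n)^4\}.$$

(ii) *There is $c>0$ such that, with the infimum over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{P\in\mathcal P}P\Big[|\check\alpha-\alpha|\ge c\{n^{-1/2}+n^{-(2\beta-1)/3}(\log n)^{1/2-\beta}\}\Big]\ge\frac14 .
$$
*This remains true if it is known that $\lambda_k=k^{-a}$ and that $z^\star$ and $\epsilon$ are standard normal.*

(iii) *If the true scores are also observed, some estimator has error $O_P(n^{-1/2})$ uniformly over $\mathcal P$.*

**Corollary 1.** *With unknown scores, root-$n$ estimation of $\alpha$ uniformly over $\mathcal P$ is possible if $\beta>5/4$ and impossible if $1<\beta<5/4$. If $1<\beta<11/10$, even the rate $n^{-2/5}$ cannot be attained uniformly.*

The rate $n^{-2/5}$ is the one obtained for $\alpha$ in [18] with $\ell=2$ and finitely many known scores.

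The exponent has a simple explanation. Near index $N$, the curves say little about rotations among $p$ neighboring eigenfunctions when $p\ll N^2/n$. Such rotations have about $Np$ parameters, which can exceed $n$ once $N\gg n^{2/3}$. The scalar observations then cannot resolve them either. The components near this index have total size $N^{1/2-\beta}$, and this is the resulting confounding bias.

To state the efficiency bound, let $h_{\mathscr N}$ be the projection of $h$ on $\mathscr N$, and put $v_{\rm add}=v^\star+\mathrm Eh_{\mathscr N}^2$. This is the residual variance of $z$ after additive regression on the true scores. Define

$$
A_{jk}^\star=\frac{\mathrm E(zD_{jk})}{\mathrm ED_{jk}^2+\sigma^2\gamma_{jk}^2},\qquad
v_{\rm eff}=v_{\rm add}-\sum_{j<k}\frac{\{\mathrm E(zD_{jk})\}^2}{\mathrm ED_{jk}^2+\sigma^2\gamma_{jk}^2}, \tag{3}
$$

$$
\phi^\star=h_{\mathscr N}-\sum_{j<k}A^\star_{jk}D_{jk},\qquad
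\Omega=\epsilon(z^\star+\phi^\star)+\sigma^2\sum_{j<k}A_{jk}^\star\gamma_{jk}\eta_j\eta_k .
$$

By Bessel's inequality, the series converge and $v^\star\le v_{\rm eff}\le v_{\rm add}$.

Regularity below refers to the one-parameter submodels that perturb $\alpha$, $b$ and finitely many $f_k$ linearly and rotate finitely many $\psi_k$. The law of $z$ given $X$ is held fixed in these submodels.

**Theorem 2.** *Assume (A.1)–(A.4) with $\beta>5/4$.*

(i) *There are sequences $m_n\le m_n'$, depending only on $(a,\beta,\ell,M)$, such that for every fixed $P\in\mathcal P$,*
$$
\sqrt n(\hat\alpha-\alpha)=\frac1{v_{\rm eff}\sqrt n}\sum_{i=1}^n\Omega_i+o_P(1)\ \rightsquigarrow\ \mathcal N(0,\sigma^2/v_{\rm eff}).
$$

(ii) *If $\epsilon$ is Gaussian, then $\hat\alpha$ is regular at $P$, and the limit law of every regular estimator is a convolution of $\mathcal N(0,\sigma^2/v_{\rm eff})$ with another law.*

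The variance $\sigma^2/v_{\rm add}$ is the usual bound for an additive model with observed covariates [23]. By (3), unknown scores cost nothing to first order exactly when $\mathrm E(zD_{jk})=0$ for all $j<k$. This holds if $h$ is additive, and in particular if $z$ is independent of $X$. The simulations of [18] generate $z$ independently of $X$, which suggests why they show little loss.

## 4. Conclusions and discussions

Under (A.1)–(A.4), unknown scores affect the scalar coefficient in two ways. For $1<\beta<5/4$, they change the minimax rate. For $\beta>5/4$ and Gaussian errors, they reduce the information by the explicit amount in (3).

Several questions remain. We have not closed the logarithmic gap in Theorem 1, so the case $\beta=5/4$ is undecided. The results concern one scalar covariate and fully observed Gaussian curves with known mean. Theorem 2 is pointwise in $P$, and its tuning sequences come from a diagonal argument. Finally, $\mathcal W$ is defined by infinitely many linear constraints, and we do not claim that the estimators can be computed in polynomial time.

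## Appendix A. Proofs

Constants $c,C$ depend only on $(a,\beta,\ell,M)$, and $n$ is large. In A.1 and A.2, all stochastic statements are uniform over $\mathcal P$. We use the following published results.

**(F1)** For a complex matrix $A$, with probability at least $1-4e^{-x}$,
$$|\boldsymbol\chi^\top A\boldsymbol\chi-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x).$$
This is the Hanson–Wright inequality [20, Ch. 6].

**(F2)** If $\mathrm Ee^{s^\top w}\le e^{M|s|^2/2}$ for all $s\in\mathbb R^n$, then $\sup_{u\in T}|w^\top u|\le C(1+x)W(T)$ with probability at least $1-2e^{-x^2}$ [20, Ch. 8]. If $H$ is 1-Lipschitz and $v_0\in T$, the Sudakov–Fernique inequality gives $W\{H(T)-H(v_0)\}\le2W(T-v_0)$ [20, Ch. 7].

**(F3)** With signs aligned, put $\delta_k=\hat\psi_k/\hat\lambda_k^{1/2}-\psi_k/\lambda_k^{1/2}$. Standard perturbation bounds [10] give $\max_{k\le k_0}k^{-C}\|\delta_k\|_{L^2}=O_P(n^{-1/2})$. For fixed $j\ne k$,
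$$
\langle\hat\psi_k,\psi_j\rangle=\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_k-\lambda_j}\,\frac{\boldsymbol\eta_j^\top\boldsymbol\eta_k}n+O_P(n^{-1}).
$$

**(F4)** In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. Suppose $p\ge8$ and that a probability measure on $SO(p)^2$ has density $e^{-U}$ relative to Haar measure, with $\operatorname{Hess}U\ge-p/16$. Then every $\kappa$-Lipschitz function $\varphi$ satisfies $\mathrm Ee^{\varphi-\mathrm E\varphi}\le e^{4\kappa^2/p}$. This follows from the Bakry–Émery criterion and Herbst's argument [1, Sec. 4.4].

**(F5)** Let $\nu=\mathcal N(0,I_n)$ and $|\rho|\le1$. If $\boldsymbol\chi$ is independent of $V$, then $\mathrm{KL}(\rho V+\sqrt{1-\rho^2}\boldsymbol\chi\,\|\,\nu)\le\rho^2\,\mathrm{KL}(V\|\nu)$ [3, Ch. 5].

**(F6)** The squared quadratic Wasserstein distance between a standardized sum of $N$ bounded i.i.d. variables and $\mathcal N(0,1)$ is $O(1/N)$ [15].

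### A.1. Localization of the true scores

We use the leave-one-out resolvent method [2]. The profile in (2) is analogous to the Cauchy profile of eigenvectors of deformed Wigner matrices [5].

**Lemma 1.** *With probability tending to one, the following holds for all $k\le K$. If $\lambda_k\in[\theta_r,\theta_{r+1})$, then $\boldsymbol\eta_k\in\mathcal C_r$ and $W(\mathcal C_r)\le CL^2\sqrt{n(1+tk)}$.*

**Proof.** All union bounds below involve polynomially many events, and we apply (F1) with $x=CL$.

With probability tending to one, $n/2\le|\boldsymbol\eta_k|^2\le2n$ and $\sum_{j>k}\lambda_j|\boldsymbol\eta_j|^2\le2n\sum_{j>k}\lambda_j$ for all $k\le K$. The first $k$ summands of $G$ have total rank at most $k$. Eigenvalue interlacing therefore gives

$$
\operatorname{tr}G(G+\theta)^{-1}\le k+2\theta^{-1}\sum_{j>k}\lambda_j\le Ck\qquad\text{for }\theta\ge\lambda_k/10. \tag{4}
$$

The same bound holds for $G_j=G-\lambda_j\boldsymbol\eta_j\boldsymbol\eta_j^\top/n$, which is independent of $\boldsymbol\eta_j$.

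*Step 1: a resolvent bound.* Take a grid point $\theta\in[\lambda_k/10,10\lambda_k]$ and put $\omega=\theta(1+\mathrm it)$. Define

$$
\Gamma=\operatorname{tr}G(G-\omega)^{-1},\qquad \mu=1-\Gamma/n,\qquad \mu_j=-\frac\omega n\,\boldsymbol\eta_j^\top(G_j-\omega)^{-1}\boldsymbol\eta_j .
$$

The Sherman–Morrison formula gives

$$
\boldsymbol\eta_j^\top(G-\omega)^{-1}\boldsymbol\eta_j=\frac{n\mu_j}{\lambda_j\mu_j-\omega},\qquad
\Gamma=\sum_{j\ge1}\frac{\lambda_j\mu_j}{\lambda_j\mu_j-\omega}. \tag{5}
$$

For $x\ge0$ we have $|x-\omega|\ge ct(x+\theta)$. Hence (4) yields $|\mu-1|\le Ck/(nt)\le C/L^2$.

For the same reason, the matrix $-\omega(G_j-\omega)^{-1}=I-G_j(G_j-\omega)^{-1}$ has operator norm at most $C/t$ and Frobenius norm at most $\sqrt n+C\sqrt k/t$. Its trace differs from $n\mu$ by at most $C/t$, because $G-G_j$ has rank one. Thus, for any fixed $A$, (F1) gives

$$
\max_{j\le n^A}|\mu_j-\mu|\le Cn^{-1/3}=Ct/L^2 . \tag{6}
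$$

The terms of $\Gamma$ with $j>n^A$ sum in modulus to at most $(nt\theta)^{-1}\sum_{j>n^A}\lambda_j|\boldsymbol\eta_j|^2$. For $A$ large, Markov's inequality makes this at most one, simultaneously for all $\theta\ge\lambda_K/10$.

Since $\operatorname{Im}\mu\le0$,

$$
|\lambda_j\mu-\omega|\ge\max(|\lambda_j\operatorname{Re}\mu-\theta|,\,t\theta)\ge ct\lambda_j .
$$

By (6), replacing $\mu$ by $\mu_j$ reduces the left side by at most a factor of two. Therefore

$$
|\Gamma|\le1+C\sum_j\frac{\lambda_j}{\max(|\lambda_j\operatorname{Re}\mu-\theta|,\,t\theta)}\le C(t^{-1}+kL). \tag{7}
$$

To see the last inequality, note that the terms with $\lambda_j\notin[\theta/2,2\theta]$ sum to at most $C\sum_j\min(1,\lambda_j/\theta)\le Ck$. At most $Ck$ eigenvalues remain, and by (A.1) they are at least $c\theta/k$ apart. The two nearest to $\theta/\operatorname{Re}\mu$ contribute at most $C/t$. The others contribute a harmonic sum bounded by $CkL$.

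Together, (6) and (7) give $|\mu_k-1|\le Ct/L$.

*Step 2: nearby windows.* Let $\theta=\theta_{r'}$ with $|r'-r|\le2/t$, so that $\theta\in[\lambda_k/10,10\lambda_k]$. Each eigenvalue of $G$ in $[\theta_{r'},\theta_{r'+1})$ contributes at least $1/(2t)$ to $\operatorname{Im}\Gamma$, and all contributions are nonnegative. Hence

$$
\operatorname{rank}P_{r'}\le C(1+tkL). \tag{8}
$$

Similarly, (5) gives

$$
\frac{|P_{r'}\boldsymbol\eta_k|^2}{2t\theta}\le\frac{n\operatorname{Im}(-\mu_k\bar\omega)}{|\lambda_k\mu_k-\omega|^2}\le\frac{Cnt\theta}{|\lambda_k-\omega|^2}.
$$

Since $|\lambda_k-\omega|\ge ct\theta(1+|r-r'|)$, the first condition in (2) follows.

*Step 3: the rest of the spectrum.* Put $\vartheta=\lambda_k|\boldsymbol\eta_k|^2/n$ and

$$
u=(G-\vartheta)\boldsymbol\eta_k=G_k\boldsymbol\eta_k,\qquad x_k=\boldsymbol\eta_k^\top G_k(G_k+\lambda_k)^{-1}\boldsymbol\eta_k .
$$

By (F1) and (4), $x_k\le C(k+L)$. Using $G^{-1}\preceq G_k^{-1}$ and the Sherman–Morrison formula for $(G+\lambda_k)^{-1}$, we get

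$$
u^\top\{G(G+\lambda_k)\}^{-1}u=\lambda_k^{-1}u^\top\{G^{-1}-(G+\lambda_k)^{-1}\}u\le x_k+x_k^2/n\le CK .
$$

On the range of $Q_r$, the eigenvalues $x$ of $G$ lie outside $[\lambda_k/5,5\lambda_k]$, while $\vartheta\in[\lambda_k/2,2\lambda_k]$. For such $x$,

$$
\frac{(x-\vartheta)^2}{x(x+\lambda_k)}\ge c\,(1+\theta_r/x).
$$

Since $CK\le nt$, the second condition in (2) follows.

Finally, the Cauchy–Schwarz inequality on each spectral subspace gives

$$
W(\mathcal C_r)\le\sum_{|r'-r|\le2/t}\frac{\sqrt{nL\operatorname{rank}P_{r'}}}{1+|r-r'|}+\sqrt{nt\operatorname{tr}G(G+\theta_r)^{-1}} .
$$

Now apply (4) and (8). ∎

### A.2. Proof of Theorem 1(i) and (iii)

**Lemma 2.** *Let $w_0$ be the projection of $\boldsymbol z^\star$ on $\mathcal V^\perp$. Then $|w_0-\boldsymbol z^\star|=o_P(\sqrt n)$ and $P(w_0\in\mathcal W)\to1$. Moreover, any random $w\in\mathcal W$ with $|w|=O_P(\sqrt n)$ satisfies*

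$$
n^{-1}w^\top\boldsymbol g=o_P(n^{-1/2})+O_P\{L^4n^{-(2\beta-1)/3}\}.
$$

**Proof.** Condition on the curves, which determine $\mathcal V$ and $\mathscr T$. The $z_i^\star$ are then independent, centered and sub-Gaussian. Thus $\mathrm E|w_0-\boldsymbol z^\star|^2\le M\{1+k_0(K+1)\}=o(n)$. The vector $w_0$ satisfies the hypothesis of (F2), and $\mathscr T$ has at most $n^2$ members. Taking $x=2\sqrt L$ shows that $P(w_0\in\mathcal W)\to1$.

For the last claim, write

$$
f_k(u)=f_k(0)+f_k'(0)u+\int_0^1(u-s)_+f_k''(s)\,ds,\qquad |f_k'(0)|+\int_0^1|f_k''|\le Ck^{-\beta}.
$$

Rounding $s$ to the grid and using $w\perp\mathbf 1$ gives

$$
|w^\top F_k(\boldsymbol\eta_k)|\le Ck^{-\beta}\Big\{\max_s|w^\top H_s(\boldsymbol\eta_k)|+\sqrt n\,|w|/K\Big\}. \tag{9}
$$

The rounding terms sum to $O_P(n^{1/3})$. We bound the other terms in three ranges.

For $k\le k_0$, we may align the sign of $\psi_k$ with that of $\hat\psi_k$, since reflecting $f_k$ preserves its norm. As $k_0=n^{o(1)}$, (F3) gives $\max_{k\le k_0}\|\delta_k\|_{L^2}\le n^{-2/5}$ with probability tending to one. Then $\boldsymbol\eta_k\in\mathcal B_k$. Since $w\perp\mathcal V$, (F2) bounds the maximum in (9) by $2Ln^{1/10}\sqrt{\operatorname{tr}G}$. These terms sum to $o_P(\sqrt n)$.

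For $k_0<k\le K$, note that $H_s(0)$ is a multiple of $\mathbf 1$. Lemma 1 and (F2) bound the sum by

$$
CL^3\sqrt n\sum_{k_0<k\le K}k^{-\beta}(1+\sqrt{tk})=o(\sqrt n)+O\{L^4n^{1-(2\beta-1)/3}\}.
$$

Here we used $L^3k_0^{1-\beta}\to0$.

For $k>K$, the components are independent and centered, so $\mathrm E|\sum_{k>K}F_k(\boldsymbol\eta_k)|^2\le CnK^{1-2\beta}$. By the Cauchy–Schwarz inequality, they contribute $O_P\{n^{1-(2\beta-1)/3}\}$. ∎

**Proof of (i).** Since $0\in\mathcal W$, we have $|\tilde w|\le|\boldsymbol z|=O_P(\sqrt n)$. When $w_0\in\mathcal W$, the inequality $|\boldsymbol z-\tilde w|\le|\boldsymbol z-w_0|$ gives

$$
2\tilde w^\top\boldsymbol z\ge2w_0^\top\boldsymbol z-|w_0|^2=nv^\star+o_P(n).
$$

The weights are independent of $\boldsymbol\epsilon$, so $\tilde w^\top\boldsymbol\epsilon=O_P(\sqrt n)$. Apply Lemma 2 to $\tilde\alpha-\alpha=\tilde w^\top(\boldsymbol g+\boldsymbol\epsilon)/\tilde w^\top\boldsymbol z$. ∎

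**Proof of (iii).** Define $\mathcal V$ with the true scores. Let $\mathscr T$ consist of the singletons $\{H_s(\boldsymbol\eta_k)\}$ for $k_0<k\le n$, each of width at most $\sqrt n$. The argument of Lemma 2 now gives

$$
w^\top\boldsymbol g=O_P(n^{1/3}+L\sqrt n\,k_0^{1-\beta}+n^{3/2-\beta})=o_P(\sqrt n).
$$

The proof of (i) then applies unchanged. ∎

### A.3. Proof of Theorem 1(ii)

The term $n^{-1/2}$ follows from a two-point comparison with $g=h=0$ and standard normal $z$ and $\epsilon$.

For the other term, we align the two nuisance functions, as in [16], and place a prior on rotations of the eigenbasis, as in [21]. The link function has vanishing low-order Hermite coefficients, a device familiar from single-index models [4].

Put $p=\lceil n^{1/3}\rceil$, $N=p^2\lceil L\rceil$ and $\lambda_k=k^{-a}$. Start from a fixed orthonormal basis, and divide $\{N+1,\dots,2N\}$ into consecutive blocks of size $p$. Rotate the basis in each block by an independent Haar element of $SO(p)$.

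Fix a smooth, odd, compactly supported function $F$ such that, for standard normal $\eta$,

$$
\mathrm E\,\eta F(\eta)=\mathrm E\,\eta^3F(\eta)=0,\qquad \mathrm EF(\eta)^2=1 .
$$

Its Hermite coefficients of degree at most three vanish. Set

$$
h(X)=N^{-1/2}\sum_{k=N+1}^{2N}F(\eta_k).
$$

Write $\mathbb X=(X_1,\dots,X_n)$. The laws $\mathcal L(\cdot)$ below are averaged over the prior.

**Lemma 3.** *Let $\boldsymbol Z=\boldsymbol h+\boldsymbol\chi/\sqrt5$, with $\boldsymbol\chi$ independent of everything else. Then*
$$\mathrm E\,\mathrm{KL}\{\mathcal L(\boldsymbol Z\mid\mathbb X)\,\|\,\mathcal N(0,\tfrac65I_n)\}\le CN .$$

**Proof.** *Step 1: reduction to one block.* The left side equals

$$
I(\boldsymbol Z;\mathbb X)+\mathrm{KL}\{\mathcal L(\boldsymbol Z)\,\|\,\mathcal N(0,\tfrac65I_n)\},
$$

where $I$ denotes mutual information. The coordinates of $\boldsymbol h$ are i.i.d., because the law of the scores does not depend on the rotations. By (F6) and convexity of KL, the second term is at most $Cn/N\le CN$.

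For a block $B$, let $\mathbb X_B$ be the coordinates of the curves in that block, and let $\boldsymbol h_B$ be its contribution to $\boldsymbol h$. The pairs $(\mathbb X_B,\boldsymbol h_B)$ are independent of one another and of the remaining coordinates. Apply the chain rule, and in each term reveal the contributions of the other blocks. This gives

$$
I(\boldsymbol Z;\mathbb X)\le\sum_BI(\sqrt5\,\boldsymbol h_B+\boldsymbol\chi;\mathbb X_B)\le\sum_B\mathrm E\log\mathrm E\big(e^{5\boldsymbol h_B^\top\boldsymbol h_B'}\mid\mathbb X_B\big), \tag{10}
$$

where $\boldsymbol h_B'$ is a conditionally independent copy of $\boldsymbol h_B$. The second inequality bounds mutual information by the expected KL divergence from $\mathcal N(0,I_n)$, and then uses $\mathrm{KL}\le\log(1+\chi^2)$. There are $N/p$ blocks, so it suffices to bound each summand by $Cp$.

*Step 2: concentration of the posterior.* After rescaling, the data in a block are $x_i\sim\mathcal N(0,V_0\Lambda V_0^\top)$ in $\mathbb R^p$. Here $V_0$ is the true rotation, and $\Lambda$ is diagonal with

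$$
\|\Lambda-I\|\le\delta:=C/(pL).
$$

Fix $V_0$; the bounds below are uniform in it. Put $S=\sum_ix_ix_i^\top$. The posterior density of the rotation is proportional to $e^{-U(V)}$, where

$$
U(V)=\tfrac12\operatorname{tr}\{V(\Lambda^{-1}-I)V^\top(S-nI)\}.
$$

With probability at least $1-2e^{-p}$, we have $\|S-nI\|\le C(\sqrt{np}+n\delta)\le Cp^2$ [20, Ch. 4]. Consider a geodesic $Ve^{sA}$, with $A$ antisymmetric and $\|A\|_F=1$. Along it, the second derivative of $U$ is at most

$$
2\|\Lambda^{-1}-I\|\,\|S-nI\|\le Cp/L
$$

in modulus. On this event, (F4) applies to two independent posterior draws $(V,V')$. Write $\mathrm E_\pi$ for expectation over them. The posterior is also invariant under changing the signs of any two columns.

Put $\eta^V(x)=\Lambda^{-1/2}V^\top x$ and $R_V(x)=\sum_{k\le p}F\{\eta_k^V(x)\}$. The exponent in (10) is

$$
T(V,V')=\frac5N\sum_iR_V(x_i)R_{V'}(x_i).
$$

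Let $\bar T(V,V')$ be its expectation over the $x_i$, with $V$, $V'$ and $V_0$ fixed. Put $\Delta=T-\bar T$. Since $F$ is odd, sign invariance gives $\mathrm E_\pi\Delta=0$.

*Step 3: the mean part.* Let $O=V^\top V'$. The variables $\eta_j^V(x)$ and $\eta_k^{V'}(x)$ have variances $1+O(\delta)$, and their correlation is within $C\delta$ of $O_{jk}$. Rescaling the argument of $F$ by $1+O(\delta)$ changes it by $O(\delta)$ in Gaussian $L^2$. The Hermite expansion therefore gives

$$
|\mathrm E\,F(\eta_j^V)F(\eta_k^{V'})|\le C(\delta^2+O_{jk}^4).
$$

With $\Psi=(\sum_{j,k}O_{jk}^4)^{1/2}$, it follows that $|\bar T|\le C(p/L)(1+\Psi^2)$.

Each $O_{jk}$ has posterior mean zero and is $C$-Lipschitz in $(V,V')$. By (F4), $\mathrm E_\pi O_{jk}^4\le C/p^2$, so $\mathrm E_\pi\Psi^2\le C$. The function $\Psi$ is also $C$-Lipschitz, because its squared gradient in $O$ is $4\sum O_{jk}^6/\sum O_{jk}^4\le4$. Thus (F4) gives $\mathrm E_\pi\exp\{cp(\Psi-\mathrm E_\pi\Psi)^2\}\le2$. Since $p/L=o(p)$, we conclude that

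$$
\log\mathrm E_\pi e^{2\bar T}\le Cp. \tag{11}
$$

*Step 4: the fluctuation.* The derivative of $R_V(x)$ along $Ve^{sA}$ has the form

$$
\dot R=\sum_{j\ne k}\tilde A_{kj}F'(\eta_k^V)\eta_j^V,\qquad\|\tilde A\|_F\le2 .
$$

Suppose first that the scores are independent standard normal variables. Then the $F'(\eta_k)$ are bounded and centered. Decoupling [6, Thm. 3.1.1] replaces the factors $\eta_j$ by independent copies, at the cost of a constant factor in every $L^r$ norm. Two applications of the sub-Gaussian moment bound then give, for $r\ge2$, the first of the inequalities

$$
\|\dot R\|_{L^r}\le Cr,\qquad \|R_{V'}\|_{L^r}\le C\sqrt{rp} .
$$

The second is the moment bound for a sum of bounded, centered, independent variables.

The actual covariance of $\eta^V$, and likewise of $\eta^{V'}$, is within $C\delta\sqrt p=o(1)$ of $I$ in Frobenius norm. Its density relative to the standard normal law thus has $L^2$ norm at most two. By the Cauchy–Schwarz inequality, both moment bounds hold under the actual law.

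Since also $|R_{V'}|\le Cp$, the variable $J=\dot R\,R_{V'}/\sqrt p$ satisfies $\mathrm E|J|^r\le C^rr!\,p^{(r-2)/2}$ for integers $r\ge2$. Bernstein's inequality gives

$$
P\Big\{\Big|\sum_i(J_i-\mathrm EJ_i)\Big|>C(\sqrt{nx}+\sqrt p\,x)\Big\}\le2e^{-x}.
$$

On the event of Step 2, $\max_i|x_i|^2\le2n$, so the centered sum is $n^C$-Lipschitz in $(V,V',A)$. Take $x=Cp^2L$ and a union bound over a net of mesh $n^{-C}$, which has at most $e^{Cp^2L}$ points. As $n\le p^3$, the centered sum is at most $Cp^{5/2}L$ uniformly, outside a further event of probability $2e^{-p}$.

The derivative of $\Delta$ in $V$ is therefore at most $Cp^3L/N\le Cp$. By symmetry, the same holds for $V'$. Now (F4) gives

$$
\log\mathrm E_\pi e^{2\Delta}\le Cp. \tag{12}
$$

By (11), (12) and the Cauchy–Schwarz inequality, $\log\mathrm E_\pi e^T\le Cp$ outside an event of probability $4e^{-p}$. On that event, use $|T|\le Cn$. Each summand in (10) is thus at most $Cp$. ∎

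**Completion of the proof.** Let $z^\star$ and $\epsilon$ be standard normal, independent of each other, of the curves and of the rotations. Put $z=h+z^\star$ and $\tau=c_0N^{1/2-\beta}$. Let $P_\pm$ be the law of the sample, averaged over the prior, when

$$
y=\pm\tau(z-2h)+\epsilon .
$$

For each value of the rotations, this is model (1) with $\alpha=\pm\tau$. Its nonzero components are $f_k=\mp2\tau N^{-1/2}F\circ\Phi^{-1}$ for $N<k\le2N$. These laws belong to $\mathcal P$ when $c_0$ is small.

Let $\boldsymbol\epsilon'$ be an independent standard normal vector, and put $\boldsymbol y'=\boldsymbol z^\star-\boldsymbol h+\boldsymbol\epsilon'$. The pair $(\boldsymbol z,\boldsymbol y')$ is in linear bijection with

$$
\frac{3\boldsymbol z-2\boldsymbol y'}5=\boldsymbol h+\frac{\boldsymbol z^\star-2\boldsymbol\epsilon'}5,\qquad \boldsymbol z+\boldsymbol y'=2\boldsymbol z^\star+\boldsymbol\epsilon' .
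$$

The first vector has the form in Lemma 3. The second is $\mathcal N(0,5I)$ and is independent of the first and of $\mathbb X$. The same bijection maps $\mathcal N(0,2I)\otimes\mathcal N(0,3I)$ to $\mathcal N(0,\frac65I)\otimes\mathcal N(0,5I)$. Lemma 3 and the chain rule therefore give

$$
\mathrm E\,\mathrm{KL}\{\mathcal L(\boldsymbol y'\mid\mathbb X,\boldsymbol z)\,\|\,\mathcal N(0,3I)\}\le CN .
$$

Under $P_\pm$, we may represent $\boldsymbol y$ as $\pm\tau\boldsymbol y'+\sqrt{1-\tau^2}\,\boldsymbol\chi$ with a new independent $\boldsymbol\chi$. Let $P_0$ give $(\mathbb X,\boldsymbol z)$ the same law as $P_\pm$, and make $\boldsymbol y$ an independent $\mathcal N\{0,(1+2\tau^2)I\}$ vector. Applying (F5) with $\rho^2=3\tau^2/(1+2\tau^2)$ yields

$$
\mathrm{KL}(P_\pm\|P_0)\le C\tau^2N\le CN^{2-2\beta}\to0 .
$$

By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ tends to zero. Every estimator therefore errs by at least $\tau$, with probability at least $1/2-o(1)$, under some law in $\mathcal P$. Finally, $\tau\asymp n^{-(2\beta-1)/3}L^{1/2-\beta}$. ∎

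Corollary 1 follows by comparing exponents.

### A.4. Proof of Theorem 2

*Step 1: the optimal function.* For $\phi\in\mathscr N$ with $q(\phi)<\infty$, put

$$
\rho(\phi)=\epsilon\phi+\sum_{j<k}\gamma_{jk}^{-1}\mathrm E(\phi D_{jk})\,\eta_j\eta_k,\qquad\text{so that}\qquad \mathrm E\rho(\phi)^2=\sigma^2q(\phi).
$$

Orthogonality of the $D_{jk}$ gives

$$
\mathrm E(\phi^\star D_{jk})=\sigma^2\gamma_{jk}^2A^\star_{jk}. \tag{13}
$$

Hence the inner product associated with $q$ satisfies $q(\phi^\star,\phi)=\mathrm E(z\phi)$. In particular,

$$
q(\phi^\star)=\mathrm E(z\phi^\star)=v_{\rm eff}-v^\star,\qquad \Omega=\epsilon z^\star+\rho(\phi^\star),\qquad \mathrm E\Omega^2=\sigma^2v_{\rm eff}.
$$

The maximizer $\phi_m$ of $2\mathrm E(z\phi)-q(\phi)$ over $\mathscr N_m$ is thus the $q$-orthogonal projection of $\phi^\star$.

The functions $\mathrm E(\phi^\star\mid\eta_1,\dots,\eta_d)$ converge to $\phi^\star$ in the $q$-norm as $d\to\infty$. On elements of $\mathscr N$ that depend on $d$ fixed scores, this norm is equivalent to the $L^2$ norm, and the cosine products are complete. Therefore $q(\phi_m-\phi^\star)\to0$. It follows that $\rho(\phi_m)\to\rho(\phi^\star)$ in $L^2$ and that $\mathrm E(z\phi_m)\to v_{\rm eff}-v^\star$.

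*Step 2: expansion for fixed $m$.* Write $o^*(1)$ for a remainder $R$ such that

$$
\lim_{m'\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(|R|>\varepsilon)=0\qquad\text{for all }\varepsilon>0 .
$$

The fitted values of $\hat g$, $\hat h$ and $\hat\phi$ do not depend on the signs of the $\hat\psi_k$, so we take the signs to be aligned.

Let $g_{m'}=b+\sum_{k\le m'}F_{k,m'}$ be the projection of $g$ on $\mathscr H_{m'}$. Cosine series converge in the first-order Sobolev norm, and they do so uniformly on balls of $\bar H$ because $\ell\ge2$. Since $\beta>1$, we obtain $\sup|g-g_{m'}|\to0$ and $F_{k,m'}'\to F_k'$ in Gaussian $L^2$, uniformly over $\mathcal P$.

For fixed $m$ and $m'$, Theorem 1(i), (F3) and Chebyshev's inequality show that the coefficients of $\hat g$ are uniformly consistent for those of $g_{m'}$. Likewise, the coefficients of $\hat h$ are uniformly consistent for those of the projection $h_m$ of $h$ on $\mathscr H_m$. Consequently $\hat\sigma^2=\sigma^2+o^*(1)$, and the coefficients of $\hat\phi-\phi_m$ are $o^*(1)$.

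Let $e$ be a basis product in $\mathscr N_m$, and consider

$$
T_n(e)=n^{-1/2}\sum_ie(\hat\eta_i)\{\epsilon_i+g(X_i)-\hat g(\hat\eta_i)\}.
$$

Every basis function $e'$ used in $\hat g$ is orthogonal to $e$, so $n^{-1/2}\sum_i(ee')(\hat\eta_i)=O_P(1)$ by (F3). Replacing $\hat g$ by $g_{m'}$ therefore costs $o_P(1)$.

Now $\hat\eta_{ik}-\eta_{ik}=\langle X_i,\delta_k\rangle$, and $e$ and $g_{m'}$ are bounded with bounded first and second derivatives. Taylor expansion and the law of large numbers give

$$
\begin{aligned}
T_n(e)={}&n^{-1/2}\sum_ie(\eta_i)\{\epsilon_i+(g-g_{m'})(X_i)\}\\
&+\sqrt n\sum_{k\le m'}\big\langle\delta_k,\ \mathrm E[X\{(g-g_{m'})\partial_ke-eF_{k,m'}'(\eta_k)\}]\big\rangle+o_P(1).
\end{aligned}
$$

The terms with $k>m$ vanish, by independence and because $e\in\mathscr N$. In the others, we may replace $g_{m'}$ by $g$ and $F'_{k,m'}$ by $F_k'$ at a cost $o^*(1)$.

The expectation $\mathrm E\{\eta_j\,e\,F_k'(\eta_k)\}$ is zero if $j=k$ or $j>m$. For the remaining terms, insert the expansion in (F3) and pair $(j,k)$ with $(k,j)$. This yields

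$$
T_n(e)=n^{-1/2}\sum_i\rho(e)_i+o^*(1).
$$

By linearity, $T_n(\hat\phi)=n^{-1/2}\sum_i\rho(\phi_m)_i+o^*(1)$. We also have

$$
n^{-1}\sum_iz_i\hat\phi(\hat\eta_i)=\mathrm E(z\phi_m)+o^*(1),\qquad n^{-1}\sum_i\{\hat h(\hat\eta_i)-h_m(X_i)\}^2=o^*(1).
$$

*Step 3: proof of (i).* For each $m$, choose $m'(m)\ge m$ and $n(m)$ such that these three remainders are at most $1/m$ with probability at least $1-1/m$, for all $n\ge n(m)$ and all $P\in\mathcal P$. Let $m_n\to\infty$ slowly enough that $n\ge n(m_n)$ for large $n$, and put $m_n'=m'(m_n)$.

Fix $P\in\mathcal P$. Since $h_m\to h$ in $L^2$, the vector $\hat{\boldsymbol h}=(\hat h(\hat\eta_i))_{i\le n}$ satisfies $|\hat{\boldsymbol h}-\boldsymbol h|=o_P(\sqrt n)$. Projection on a convex set is a contraction. Thus, when $w_0\in\mathcal W$,

$$
|\hat w-w_0|\le|\boldsymbol z-\hat{\boldsymbol h}-w_0|=o_P(\sqrt n),
$$

and so $|\hat w-\boldsymbol z^\star|=o_P(\sqrt n)$.

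The weights $\hat w$ do not involve the responses. Hence

$$
\hat w^\top\boldsymbol\epsilon=\boldsymbol z^{\star\top}\boldsymbol\epsilon+o_P(\sqrt n),\qquad \hat w^\top\boldsymbol z=nv^\star+o_P(n).
$$

Because $\beta>5/4$, Lemma 2 gives $\hat w^\top\boldsymbol g=o_P(\sqrt n)$. Combining these facts with Steps 1 and 2, we obtain

$$
\sqrt n(\hat\alpha-\alpha)=\frac{n^{-1/2}\sum_i\{\epsilon_iz_i^\star+\rho(\phi^\star)_i\}+o_P(1)}{v_{\rm eff}+o_P(1)} .
$$

The central limit theorem completes the proof of (i).

*Step 4: proof of (ii).* Rotate $\psi_k$ and $\psi_j$ with initial velocities $\psi_j$ and $-\psi_k$. The derivative of the log-likelihood of $X$ is $-\gamma_{jk}\eta_j\eta_k$. The derivative of $g$ is the function $\tilde D_{jk}$ obtained from $D_{jk}$ by omitting the centering. The difference $\tilde D_{jk}-D_{jk}$ is linear in the scores.

The errors are Gaussian and the $F_k'$ are bounded and continuous, so the submodels are differentiable in quadratic mean. Their scores form the linear space of variables

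$$
S=\sigma^{-2}\epsilon\Big(\dot\alpha z+u+\sum_{j<k}A_{jk}\tilde D_{jk}\Big)-\sum_{j<k}A_{jk}\gamma_{jk}\eta_j\eta_k .
$$

Here $\dot\alpha\in\mathbb R$, the array $A$ has finite support, and $u$ is a constant plus a finite sum of terms $u_k(\zeta_k)$ with $u_k\in\bar H$.

Such functions $u$ are dense among the square integrable additive functions. Taking $\dot\alpha=1$ and truncations of $A=-A^\star$ shows that $\Omega$ lies in the closure of the score space. By (13), $\mathrm E(\Omega S)=\dot\alpha\,v_{\rm eff}$ for every score $S$. Therefore $\Omega/v_{\rm eff}$ is the efficient influence function.

The convolution theorem [19, Thm. 25.20] gives the claim about regular estimators. An estimator that is asymptotically linear in the efficient influence function is regular [19, Lemma 25.23], so $\hat\alpha$ is regular by (i). ∎
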